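# Dimension-free complexity of the improved Dai–Kou conjugate gradient algorithm for smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Liu and Dai proved that their limited memory version of the Dai–Kou conjugate gradient algorithm, CGOPT (2.0), satisfies $\liminf\|g_k\|=0$. We give worst-case rates for the same algorithm and the same inexact line search. Suppose that the level set is bounded, the first $p$ derivatives of the objective are Lipschitz continuous, and the memory is $m\ge p+1$. For $p\ge2$, a gradient of norm below $\varepsilon$ is found within $O(\varepsilon^{-\max\{2,\,19/10+1/p\}})$ iterations. The constant is independent of the dimension, and no restart is needed. With $p=10$ and the default memory $m=11$, this is the classical bound $O(\varepsilon^{-2})$ of steepest descent. The proof uses a first integral of billiards in quadrics, whose modulus turns out to be monotone under the Dai–Kou update. Under the Polyak–Łojasiewicz inequality and the standard Wolfe line search, we also obtain the rate $O(k^{-2p})$ for the function values, and show that its exponent is sharp for runs without restarts.

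**Keywords** Conjugate gradient algorithm · Limited memory · Worst-case complexity · Nonconvex optimization · Polyak–Łojasiewicz inequality

**Mathematics Subject Classification** 90C06 · 90C26 · 65Y20

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is continuously differentiable and possibly nonconvex. Its gradient is $g$, and its Hessian, when it exists, is $H$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean norms or the operator norms they induce.

A conjugate gradient (CG) algorithm starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .$$

Gilbert and Nocedal [6] showed how to prove convergence for nonconvex $f$ when $\beta_k$ is truncated from below. They observed that long directions turn slowly, whereas a nearly straight path must leave a bounded level set. This argument also underlies the analysis of CG_DESCENT by Hager and Zhang [7] and of CGOPT by Dai and Kou [4]. The latter uses

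$$\beta_k^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2}{d_k^Ty_k}\frac{g_{k+1}^Td_k}{d_k^Ty_k}\tag{1}$$

and the improved Wolfe line search, whose stepsizes satisfy

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k+\bar\eta_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$

Here $0<\delta<\sigma<1$, $\bar\eta_k\ge0$ and $\sum\bar\eta_k<\infty$. The case $\bar\eta_k\equiv0$ is the standard Wolfe line search.

Hager and Zhang [8] later proposed to monitor the loss of orthogonality and to repair it by minimizing over the span of the last $m$ directions. Their convergence theorem needs assumptions on the preconditioners. Liu, Liu and Dai [10] combined this idea with (1) and a safeguarded BFGS method. Their main result [10, Theorem 3.1] is that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous. Sun, Liu and Liu [15] proved global convergence of a related subspace minimization method.

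Much less is known about

$$N(\varepsilon)=\min\{k:\|g_k\|<\varepsilon\}.$$

For steepest descent, the bound $N(\varepsilon)=O(\varepsilon^{-2})$ is classical and essentially sharp [2]. Specially designed accelerated methods do better under higher smoothness [1]. For CG algorithms, the published results known to us have three limitations:

- (i) The theorems in [4, 6, 7, 8, 10] give no rate for nonconvex functions, and the rates of Das Gupta et al. [5] concern convex problems with exact line searches.
- (ii) The nonconvex bounds of Chan–Renous-Legoubin and Royer [3], Neumaier, Kimiaei and Azmi [13], and Kimiaei and Babaie-Kafaki [9] concern methods that test each direction and restart or modify it when it is poor. The algorithm of [10] accepts CG directions that are arbitrarily close to orthogonal to the gradient.
- (iii) A periodic restart gives an $O(\varepsilon^{-2})$ bound at once, but the bound is multiplied by the period, which is customarily a multiple of $n$.

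We analyze the algorithm of [10] without adding a safeguard and without using its restarts. Suppose that the level set is bounded and the first $p\le m-1$ derivatives of $f$ are Lipschitz continuous. Theorem 3.1 shows that $N(\varepsilon)=O(\varepsilon^{-\nu_p})$, uniformly in $n$, where

$$\nu_1=3,\qquad \nu_p=\max\Big\{2,\ \frac{19}{10}+\frac1p\Big\}\quad(p\ge2).\tag{3}$$

Thus the exponent is $12/5$ for a Lipschitz Hessian and $2$ for $p\ge10$. Under the Polyak–Łojasiewicz (PL) inequality [14] and the standard Wolfe line search, we also prove $f_k-\min f=O(k^{-2p})$. Without restarts, this exponent cannot be improved.

The proof has two parts. First, the orthogonality test implies that $p+1$ consecutive iterations either change $f$ appreciably or cover a long distance. Second, the total distance is bounded by showing that it is expensive to turn and then take a long step. For this we use the classical generating function of the first integrals of geodesics and billiards in quadrics; see Moser [11] and Moser and Veselov [12]. We know of no earlier use of it in the analysis of CG algorithms.

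Section 2 recalls the algorithm and introduces this function. Section 3 contains the convergence analysis, Section 4 gives a worst-case example, and Section 5 concludes.

## 2 The improved Dai–Kou CG algorithm

### 2.1 Description of the algorithm

Let $\mathcal S_k=\operatorname{span}\{d_j:\max(0,k-m)\le j<k\}$. The algorithm of [10] has two kinds of iterations.

**(1) Standard CG iteration.** The direction is $d_k=-g_k+\beta_{k-1}d_{k-1}$, where

$$\beta_{k-1}=\max\Big\{\beta_{k-1}^{DK},\,-\eta\frac{|g_k^Td_{k-1}|}{\|d_{k-1}\|^2}\Big\},\qquad 0\le\eta<1.\tag{4}$$

At $k=0$ and at a restart, $d_k=-g_k$.

**(2) Subspace iteration.** The direction is $d_k=-Z\hat B_k^{-1}Z^Tg_k$, where $Z$ has orthonormal columns. The matrix $\hat B_k$ results from at most $l$ BFGS updates of the identity. Each update uses a pair $(Z^Ts_j,\,rZ^Ty_j)$ such that $s_j\in\operatorname{range}Z$, $s_j^Ty_j\ge\upsilon\|s_j\|^2$ and $r\in[r_1,r_2]$. Here $l,\upsilon,r_1,r_2$ are positive parameters.

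**Algorithm 1** ([10])

- **Step 0.** Choose $x_0$ and $0<\tilde\eta_0<\tilde\eta_1<1$. Set $k=0$ and status = "standard".
- **Step 1.** Compute $d_k$ by the iteration that the status indicates.
- **Step 2.** Find $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Update the status.
  - After a standard iteration: if $\operatorname{dist}\{g_{k+1},\mathcal S_{k+1}\}\le\tilde\eta_0\|g_{k+1}\|$, switch to "subspace" and let $Z$ be an orthonormal basis of $\mathcal S_{k+1}$.
  - After a subspace iteration: if $\operatorname{dist}\{g_{k+1},\operatorname{range}Z\}\ge\tilde\eta_1\|g_{k+1}\|$, switch to "standard".
- **Step 4.** Increase $k$ by one and return to Step 1.

**Remark 1** The rules in [10] for the initial stepsize, the scalar $r$ and the restarts play no role below. Restarts may occur at any standard iterations, or never. We assume $g_k\ne0$, since otherwise the algorithm stops.

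### 2.2 A monotone quantity

Let $f$ be twice differentiable at $x$. Fix $\kappa>0$, and put $\lambda=\mathrm i\kappa$ and $R=(H(x)-\lambda I)^{-1}$. For a real unit vector $u$, define

$$A=g^TRg,\qquad B=g^TRu,\qquad M=u^THRu,\qquad E(x,u)=AM-\lambda B^2 .$$

Transposes are taken without conjugation. Since $H$ is symmetric,

$$\|R\|\le1/\kappa,\qquad HR=I+\lambda R,\qquad\|HR\|\le1,\qquad\operatorname{Im}A=\kappa\|Rg\|^2.\tag{5}$$

If $f$ is quadratic, $E$ is conserved by the billiard in a level surface of $f$. The next lemma describes how it changes under more general turns and steps.

**Lemma 2.1** *(i) Let $g=g(x)\neq0$, and let $u$ and $u'=\pi u-\gamma g$ be unit vectors, with $\pi\in[0,1]$ and $\gamma\in\mathbb R$. Then*

$$E(x,u')=\pi^2E(x,u)+(1-\pi^2)A,\qquad |E(x,u')|\ge|E(x,u)|.$$

*(ii) If $H$ is $L_2$-Lipschitz along a segment $x+tu$, then for almost every $t$,*

$$\Big|\frac{dM}{dt}\Big|\le\frac{L_2}{\kappa},\qquad\Big|\frac{dE}{dt}-2(g^Tu)M\Big|\le\frac{4L_2\|g\|^2}{\kappa^2}.$$

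*Proof* (i) By (5), $E=A+\lambda(A\,u^TRu-B^2)$. The bracket is a quadratic form in $u$ that is unchanged when a multiple of $g$ is added to $u$. This gives the identity.

By (5), $A\ne0$. Put $z=R(u-(B/A)g)$ and $s=u^Tz$, so that $\zeta:=E(x,u)/A=1+\lambda s$. Since $g$ is real and $g^Tz=0$, we have $\bar z^T(H-\lambda I)z=\bar s$. Taking imaginary parts gives $\operatorname{Im}s=\kappa\|z\|^2\ge\kappa|s|^2$. Hence

$$|\zeta|^2=1-2\kappa\operatorname{Im}s+\kappa^2|s|^2\le1-\kappa\operatorname{Im}s=\operatorname{Re}\zeta .$$

Now $E(x,u')/A=\zeta+(1-\pi^2)(1-\zeta)$. Its squared modulus is at least $|\zeta|^2+2(1-\pi^2)(\operatorname{Re}\zeta-|\zeta|^2)\ge|\zeta|^2$.

(ii) First hold $R$ fixed and use $g'=Hu$. Then $A'=2g^Tu+2\lambda B$ and $B'=M$, which contributes $2(g^Tu)M$ to $E'$.

Next, $R'=-RH'R$ has norm at most $L_2/\kappa^2$. It contributes at most $L_2\|g\|^2/\kappa^2$ to $|A'|$ and at most $L_2\|g\|/\kappa^2$ to $|B'|$. As $M=1+\lambda u^TRu$, it also gives $|M'|\le L_2/\kappa$. The claim follows from $|M|\le1$, $|A|\le\|g\|^2/\kappa$ and $|\lambda B|\le\|g\|$. □

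## 3 Convergence analysis

The following assumption is in force throughout this section.

**Assumption 3.1** Let $1\le p\le m-1$ be an integer.

- (i) The level set $\mathcal L=\{x:f(x)\le f_0+\sum_k\bar\eta_k\}$ is bounded, with diameter at most $D$.
- (ii) On an open convex set containing $\mathcal L$, the derivative $\nabla^rf$ exists and is $L_r$-Lipschitz for $r=1,\dots,p$.

For $p=1$, conditions (i) and (ii) follow from the assumptions in [10]. If $f\in C^{p+1}$, then (i) implies (ii). By (2), all iterates lie in $\mathcal L$.

A *constant* depends only on $p$, $D$, $L_1,\dots,L_p$ and the parameters $\delta,\sigma,\eta,\tilde\eta_0,\tilde\eta_1,l,\upsilon,r_1,r_2$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$. In the lemmas, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a sufficiently small constant. Put

$$G_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad q_k=-g_k^Tu_k,\quad\theta_k=\frac{q_k}{G_k},$$

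$$w_k=q_k\ell_k,\qquad v_k=w_k+|f_{k+1}-f_k| .$$

Let $f_*=\min f$ and $\Delta=f_0-f_*+\sum_k\bar\eta_k$. Summing the first inequality in (2), and using $f_{k+1}-f_k\le\bar\eta_k$, gives

$$\sum_kv_k\le(2+1/\delta)\Delta.\tag{6}$$

An *$\varepsilon$-block* is a finite set $I$ of consecutive indices with $G_k\ge\varepsilon$ for all $k\in I$. Its *cost* is $V(I)=\sum_{k\in I}v_k$, and its *length* is $\Lambda(I)=\sum_{k\in I}\ell_k$.

### 3.1 Properties of the search directions

**Lemma 3.1** *Every $d_k$ is a descent direction. Moreover, there is a constant $c_0\in(0,3/8]$ with the following properties. Call $k$ **steep** if $\theta_k\ge c_0$, and **flat** otherwise.*

*(i) If $k$ is steep, then $G_k^2\lesssim w_k$.*

*(ii) If $k$ is flat, then iteration $k$ is standard, $\beta_{k-1}=\beta^{DK}_{k-1}>0$, and*

$$u_k=\pi_ku_{k-1}-\gamma_kg_k,\qquad\pi_k\in[0,1],\qquad\gamma_k>0,\qquad1-\pi_k^2\ge\tfrac12\gamma_k^2G_k^2.\tag{7}$$

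*(iii) For all $k\ge0$,*

$$\|u_{k+1}-u_k\|\lesssim\theta_{k+1},\qquad\theta_k\lesssim\frac{q_{k+1}}{\min\{G_k,G_{k+1}\}}.\tag{8}$$

*Proof* For subspace iterations we argue as in [10, Lemma 3.1]. One update increases $\|\hat B\|$ by at most $r_2L_1^2/\upsilon$. It replaces $\|\hat B^{-1}\|$ by at most $(1+L_1/\upsilon)^2\|\hat B^{-1}\|+1/(r_1\upsilon)$. So the condition number of $\hat B_k$ is bounded by a constant. Step 3 ensures $\|Z^Tg_k\|^2\ge(1-\tilde\eta_1^2)G_k^2$. Hence $\theta_k\ge c_0$ at every subspace iteration, for some constant $c_0\in(0,3/8]$.

At a standard iteration,

$$-g_k^Td_k\ge\tfrac34G_k^2.\tag{9}$$

Indeed, for $\beta_{k-1}=\beta^{DK}_{k-1}$ the left side equals $G_k^2-\xi g_k^Ty_{k-1}+\xi^2\|y_{k-1}\|^2$ with $\xi=g_k^Td_{k-1}/d_{k-1}^Ty_{k-1}$, as in [4]. Inequality (9) also holds for $\beta_{k-1}=0$. By linearity it holds for all intermediate values, and so for (4). If $\beta_{k-1}\le0$, then $\|d_k\|\le2G_k$, so $\theta_k\ge3/8$ and $k$ is steep.

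(i) The second inequality in (2) gives $(1-\sigma)q_k\le u_k^Ty_k\le L_1\ell_k$. Thus $w_k\gtrsim q_k^2\ge c_0^2G_k^2$.

(ii) Only (7) remains to be shown. Take $\gamma_k=1/\|d_k\|$ and $\pi_k=\beta_{k-1}\|d_{k-1}\|/\|d_k\|$. By (9),

$$\beta_{k-1}^2\|d_{k-1}\|^2=\|d_k+g_k\|^2\le\|d_k\|^2-\tfrac12G_k^2 .$$

(iii) Both claims are trivial if $k+1$ is steep, so let it be flat. Put $b=\beta_k\|d_k\|$. Since $\|d_{k+1}-bu_k\|=G_{k+1}$, (9) gives

$$\|u_{k+1}-u_k\|\le2G_{k+1}/\|d_{k+1}\|\le\tfrac83\theta_{k+1}.$$

By (9) and $\theta_{k+1}<3/8$ we have $\|d_{k+1}\|\ge2G_{k+1}$, and therefore $\|d_{k+1}\|\le2b$. Let $t=-g_{k+1}^Tu_k/q_k\le\sigma$ and $Y=\max\{G_k,G_{k+1}\}$. Then

$$q_{k+1}\|d_{k+1}\|=G_{k+1}^2+tbq_k,\qquad bq_k=\frac{g_{k+1}^Ty_k}{1-t}+\frac{t\|y_k\|^2}{(1-t)^2}.$$

If $t\ge G_{k+1}/Y$, the first identity gives $q_{k+1}\ge q_kG_{k+1}/(2Y)$. Otherwise the second gives $bq_k\le6G_{k+1}Y/(1-\sigma)^2$, while (9) gives $q_{k+1}\ge3G_{k+1}^2/(8b)$. In both cases $q_{k+1}\gtrsim q_kG_{k+1}/Y$, which is the second claim. □

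### 3.2 Consequences of the orthogonality test

We write $[X]\varphi$ for the divided difference of $\varphi$ at the nodes in $X$.

**Lemma 3.2** *Let $X\subset[-\Lambda,\Lambda]\setminus\{0\}$ be finite, with a smallest positive element $z_*$. Let $\rho\ge0$ be an integer, and let $\varphi(z)=z^\rho$ for $z>0$ and $\varphi(z)=0$ for $z<0$. Then*

$$|[X]\varphi|\le(2\Lambda)^\rho\prod_{z\in X\setminus\{z_*\}}|z|^{-1}.$$

*Proof* Suppose $X$ consists of $j+1$ positive nodes. Then $[X]\varphi=0$ if $j>\rho$, and $|[X]\varphi|\le\binom\rho j\Lambda^{\rho-j}$ otherwise. This proves the claim in that case.

In the remaining case, let $z_-<0<z_+$ be the extreme nodes, and let $Q$ be the claimed bound. By induction, $|[X\setminus\{z_\pm\}]\varphi|\le|z_\pm|Q$; if $z_+=z_*$, the divided difference without $z_+$ is zero. The recurrence for divided differences now gives $|[X]\varphi|\le(|z_-|+z_+)Q/(z_+-z_-)=Q$. □

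**Lemma 3.3** *Let $1\le j\le p$, and let $k,\dots,k+j$ be flat. For $k\le i\le k+j$, put $t_i=\sum_{h=k}^{i-1}\ell_h$ and $\tau_i=\prod_{h\ne i}|t_i-t_h|^{-1}$, the product being over $k\le h\le k+j$. Then, for a constant $C$,*

$$\tilde\eta_0^{\,j}\max_i\tau_iG_i\le L_j+C\sum_{k<i<k+j}\tau_i\frac{w_i}{G_i}.\tag{10}$$

*Proof* Let $x(t)$ be the polygon through $x_k,\dots,x_{k+j}$, parametrized by arc length. We estimate

$$F=[t_k,\dots,t_{k+j}]\,g(x(\cdot))=\sum_i\pm\tau_ig_i$$

from both sides.

For $k\le h<i\le k+j$, we have $g_h\in\operatorname{span}\{d_h,d_{h-1}\}\subset\mathcal S_i$, because $j+1\le m$. Iterations $i-1$ and $i$ are both standard, so $\operatorname{dist}\{g_i,\mathcal S_i\}>\tilde\eta_0G_i$. Hence the unit vectors $g_i/G_i$ span a parallelepiped of volume at least $\tilde\eta_0^{\,j}$. Each of them is therefore at distance at least $\tilde\eta_0^{\,j}$ from the span of the others. This gives $\|F\|\ge\tilde\eta_0^{\,j}\max_i\tau_iG_i$.

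For $1\le r<j$, the $r$-th derivative of $g(x(t))$ has a jump $J_{r,i}$ at each interior node $t_i$. By (8),

$$\|J_{r,i}\|\le rL_r\|u_i-u_{i-1}\|\lesssim\theta_i .$$

The function

$$g(x(t))-\sum_{i,r}J_{r,i}\frac{(t-t_i)_+^r}{r!}$$

has an $L_j$-Lipschitz derivative of order $j-1$. Its divided difference thus has norm at most $L_j/j!$.

The divided difference of $(t-t_i)_+^r$ equals $[X]\varphi$ in Lemma 3.2, with $X=\{t_h-t_i:h\ne i\}$, $z_*=\ell_i$ and $\rho=r-1$. Its modulus is therefore at most $(2pD)^{r-1}\ell_i\tau_i$. Since $\theta_i\ell_i=w_i/G_i$, we obtain (10). □

**Lemma 3.4** *Every $\varepsilon$-block $I$ satisfies*

$$|I|\lesssim1+V(I)\varepsilon^{-2}+\Lambda(I)(L_p/\varepsilon)^{1/p}.$$

*Proof* Split $I$ into groups of $p+1$ consecutive indices, with at most $p$ left over. Let $c>0$ be a small constant. At most $V(I)/(c\varepsilon^2)$ groups contain an index with $w_i>c\varepsilon^2$.

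In any other group, all indices are flat by Lemma 3.1(i), and $w_i/G_i\le cG_i$. The sum in (10), with $j=p$, can then be absorbed in the left side. If the group has length $\Lambda'$, we get $\varepsilon(\Lambda')^{-p}\le\max_i\tau_iG_i\lesssim L_p$. Thus $1\lesssim\Lambda'(L_p/\varepsilon)^{1/p}$. Summing over these groups proves the claim. □

Now let $p\ge2$. If $k-1,k,k+1$ are flat, then (10) with $j=2$ gives $G_k\lesssim\ell_{k-1}\ell_k+w_k/G_k$. Hence

$$G_k\lesssim\ell_{k-1}\ell_k+\sqrt{w_k}.\tag{11}$$

Call $k$ *regular* if $G_k^2\le C_1w_k$, where $C_1$ is a fixed large constant. Within an $\varepsilon$-block the following rules hold.

- **(R1)** Steep indices are regular. Every regular index has $v_k\gtrsim\varepsilon^2$.
- **(R2)** If $k-1,k,k+1$ are flat and $\ell_{k-1}\ell_k\lesssim\varepsilon^{11/10}$, then $k$ is regular.
- **(R3)** If $k$ is regular, then $\ell_{k+1}\lesssim\varepsilon^{-2}v_{k+1}\ell_k$.

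Rule (R1) follows from Lemma 3.1(i), and (R2) follows from (11) because $\varepsilon_0$ is small. For (R3), note that $\theta_k=w_k/(G_k\ell_k)\gtrsim\varepsilon/\ell_k$, so (8) gives $q_{k+1}\gtrsim\varepsilon^2/\ell_k$.

### 3.3 A bound on the length of the path

Fix $\kappa=\varepsilon^{1/5}$. Call step $k$ *long* if $\ell_k\ge\kappa^3$, and *short* otherwise. The next lemma is the main estimate. It says that the direction can hardly turn during a cheap sequence of short steps that leads to a long step.

**Lemma 3.5** *Let $p\ge2$, and let $\{a,\dots,e+2\}$ be an $\varepsilon$-block in which $a+1,\dots,e+2$ are flat. Suppose that steps $a,\dots,e-1$ are short and step $e$ is long. Suppose also that $e\ge a+2$, and that $e\ge a+3$ if $a$ is steep. If*

$$K:=\varepsilon^{-2}\sum_{j=a}^{e+1}v_j\le\varepsilon^{-1/10},$$

*then*

$$\theta_a+\max_{a\le j\le e}\|u_j-u_e\|\lesssim K\varepsilon^{1/10}.$$

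*Proof* The proof has four steps.

**I. Bounds on the steps and gradients.** By (R2), the indices $a+2,\dots,e-1$ are regular, and so is $a+1$ if $a$ is flat. In particular, $e-1$ is regular. Hence $K\gtrsim1$ and $e-a\lesssim K$. Applying (R3), (R2) and (R3) in turn, we find that

$$\ell_e\lesssim K\kappa^3,\qquad e\text{ is regular},\qquad\ell_{e+1}\lesssim K^2\kappa^3\le\kappa^2 .$$

Regular indices $j\le e$ have $G_j\lesssim\sqrt K\varepsilon$. If $a$ is steep, then $\ell_a=w_a/q_a\lesssim K\varepsilon$, so $G_{a+1}\le G_a+L_1\ell_a\lesssim K\varepsilon$. In all cases, $G_j\lesssim K\varepsilon$ for $a<j\le e$.

Put $b=a$ if $G_a\le G_{a+1}$, and $b=a+1$ otherwise. In the second case, (8) gives $\theta_a+\|u_a-u_b\|\lesssim\theta_b$. So it suffices to prove the conclusion with $b$ in place of $a$.

Let $\mathcal P$ be the polygon from $x_b$ to $x_e$. Its length is $\lesssim K\kappa^3$. On its $j$-th edge,

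$$\|g\|\le\max\{G_j,G_{j+1}\}+L_2\ell_j^2\lesssim K\varepsilon .$$

**II. The vector $z=u_e$ is almost a null vector of $H$.** By (11) at the index $e+1$, we have $\|y_e\|\lesssim\sqrt K\varepsilon+\ell_e\ell_{e+1}$. Also $\|H(x_e)z\|\le\|y_e\|/\ell_e+L_2\ell_e$. Taylor's formula for $f_{j+1}-f_j$ gives, for every $j$,

$$|u_j^TH(x_j)u_j|\lesssim v_j/\ell_j^2+\ell_j.\tag{12}$$

Combining these bounds with the Lipschitz continuity of $H$, we obtain on all of $\mathcal P$

$$\|Hz\|\lesssim\sqrt K\kappa^2,\qquad|z^THz|\lesssim K\kappa^3.\tag{13}$$

Relation (7) holds for $b<k\le e$. We extend it to $k=b$ by redefining $u_{b-1}$ for the rest of this proof. Put $\gamma_b=q_b/G_b^2$ and $\pi_b=(1-\theta_b^2)^{1/2}$. Let $u_{b-1}$ be the normalized projection of $u_b$ onto $g_b^\perp$, or $g_b/G_b$ if that projection vanishes. Then (7) holds for $k=b$, and $g_b^Tu_{b-1}\ge0$. Define

$$\psi=\max_{b-1\le j\le e}\|u_j-z\|.$$

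Since $\theta_b\le\|u_b-u_{b-1}\|\le2\psi$, it remains to show that $\psi^2\lesssim K^2\kappa$.

**III. A bound on $E$.** By (5),

$$\lambda z^THRz=-z^THz+(Hz)^TR(Hz),\qquad\lambda g^TRz=-g^Tz+g^TRHz.\tag{14}$$

So (13) gives $|M(x,z)|\lesssim K\kappa^2$ on $\mathcal P$. Consequently,

$$|M(x,u_j)|\le|M(x,z)|+2\psi\|Hz\|/\kappa+\psi^2\lesssim\psi^2+K\kappa^2 .$$

Write $E_j^-=E(x_j,u_{j-1})$ and $E_j^+=E(x_j,u_j)$. At $x_e$ we have $G_e\lesssim\sqrt K\varepsilon$ and $q_e\le K\varepsilon^2/\kappa^3=K\varepsilon\kappa^2$. Thus $|A|\lesssim K\varepsilon^2/\kappa$ and, by (14), $|\lambda B|\lesssim K\varepsilon\kappa$. Hence

$$|E_e^+|\lesssim K^2\varepsilon^2\kappa .$$

By (12), $|g^Tu_j|\lesssim v_j/\ell_j+\ell_j^2$ on the $j$-th edge. The integral of $g^Tu_j$ over this edge is $f_{j+1}-f_j$. We integrate Lemma 2.1(ii), comparing $M$ with its value at $x_j$, and get

$$|E_{j+1}^--E_j^+|\lesssim v_j(\psi^2+K\kappa^2)+(v_j+\ell_j^3)\frac{\ell_j}\kappa+\frac{K^2\varepsilon^2\ell_j}{\kappa^2}.$$

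There are $\lesssim K$ edges, each with $\ell_j<\kappa^3$, and $\kappa^{11}=\varepsilon^2\kappa$. Therefore

$$\mathcal E:=|E_e^+|+\sum_{j=b}^{e-1}|E_{j+1}^--E_j^+|\lesssim K\varepsilon^2\psi^2+K^3\varepsilon^2\kappa.\tag{15}$$

By Lemma 2.1(i), $|E_j^-|\le|E_j^+|$ for $b\le j\le e$. Going backwards from $e$, we conclude that $|E_b^-|\le\mathcal E$.

**IV. A bound on $\psi$.** Put $\Pi_j=\pi_{j+1}\cdots\pi_e\in[0,1]$, with $\Pi_e=1$. Let $A_j$ and $R_j$ denote $A$ and $R$ at $x_j$. The identity in Lemma 2.1(i) gives

$$\sum_{j=b}^e\Pi_j^2(1-\pi_j^2)A_j=E_e^+-\Pi_{b-1}^2E_b^-+\sum_{j=b}^{e-1}\Pi_j^2(E_j^+-E_{j+1}^-).$$

The right side has modulus at most $2\mathcal E$. Taking imaginary parts and using (5) and (7), we obtain

$$\varepsilon^2\kappa\sum_{j=b}^e\Pi_j^2\gamma_j^2\|R_jg_j\|^2\le4\mathcal E .$$

By (13), $|g_j^Tz|=|(R_jg_j)^T(H(x_j)-\lambda I)z|\lesssim\kappa\|R_jg_j\|$. The Cauchy–Schwarz inequality now shows that

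$$S:=\sum_{j=b}^e\Pi_j\gamma_j|g_j^Tz|\quad\text{satisfies}\quad S^2\lesssim K\kappa\varepsilon^{-2}\mathcal E .$$

Iterating (7) gives $z=\Pi_ku_k-\sum_{j=k+1}^e\Pi_j\gamma_jg_j$ for $b-1\le k\le e$. Hence $\Pi_ku_k^Tz\ge1-S$. If $S<1$, then $u_k^Tz\ge1-S$, and so $\psi^2\le2S$. If $S\ge1$, then $\psi^2\le4S$ trivially. Together with (15), this yields

$$\psi^4\lesssim K^2\kappa\,\psi^2+K^4\kappa^2 .$$

It follows that $\psi^2\lesssim K^2\kappa$. □

**Lemma 3.6** *Every $\varepsilon$-block $I$ satisfies*

$$\Lambda(I)\lesssim1+V(I)\varepsilon^{-2}\quad(p=1),\qquad\Lambda(I)\lesssim1+V(I)\varepsilon^{-19/10}\quad(p\ge2).$$

*Proof* Let $V_0=c_*\varepsilon^2$ if $p=1$, and $V_0=c_*\varepsilon^{19/10}$ if $p\ge2$. Here $c_*\le1$ is a small positive constant. Scan $I$ from the left, and close a piece as soon as its cost exceeds $V_0$. This produces at most $1+V(I)/V_0$ pieces. Removing the last index of a piece removes length at most $D$ and leaves cost at most $V_0$. So it suffices to prove $\Lambda(J)\lesssim1$ for $\varepsilon$-blocks $J$ with $V(J)\le V_0$.

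We use the observation from [6] that consecutive steps have total length at most $2D$ if their directions lie within distance $1$ of a fixed unit vector.

Let $p=1$. All indices of $J$ are flat, by Lemma 3.1(i). For all but the last, (10) with $j=1$ gives $\ell_k\gtrsim\varepsilon$, and hence $\theta_k\lesssim w_k/\varepsilon^2$. By (8), these directions turn by at most $1$ in total when $c_*$ is small. Thus $\Lambda(J)\le3D$.

Let $p\ge2$, and put $\bar K=\varepsilon^{-1/10}$. By (R1), $J$ has $\lesssim\bar K$ regular indices. We consider two parts of $J$.

**Case I. The indices before the first steep index.** These are all flat, and they make up all of $J$ if there is no steep index. Discard the last two, which have total length at most $2D$. Let $e'<e$ be successive long steps among the rest. We claim that

$$\max_{e'\le j\le e}\|u_j-u_{e'}\|\lesssim\varepsilon^{-19/10}\sum_{j=e'+1}^{e+1}v_j.\tag{16}$$

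If $e\ge e'+3$, this follows from (8) and Lemma 3.5 with $a=e'+1$. If $e\le e'+2$, then (8) bounds the left side by a constant times $\theta_{e-1}+\theta_e\lesssim q_e/\varepsilon\le v_e\varepsilon^{-8/5}$.

When (16) is summed, each $v_j$ occurs at most twice. For small $c_*$, all directions from the first long step to the last are therefore within distance $1$ of the first. These steps have total length at most $2D$.

What remains consists of at most two runs of short steps. By (R2), all indices of such a run except the first are regular. Their total length is thus $\lesssim\bar K\kappa^3\le1$.

**Case II. The indices from the first steep index on.** Let $a\in J$ be steep. Let $b\ge a$ be the largest index of $J$ such that $a+1,\dots,b$ are flat.

We have $q_a\gtrsim\varepsilon$, so $\ell_a\lesssim\bar K\varepsilon$ and $G_{a+1}\lesssim\bar K\varepsilon$. As far as the indices do not exceed $b$, (8) gives $q_{a+1}\gtrsim\varepsilon$ and $q_{a+2}\gtrsim\varepsilon\theta_{a+1}\gtrsim\varepsilon/\bar K$. Hence the first three steps of $\{a,\dots,b\}$ have length $\lesssim\bar K^2\varepsilon=\kappa^4$, and are short.

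Suppose that some step $e$ with $a\le e\le b-2$ is long, and take the first one. Then $e\ge a+3$, and Lemma 3.5 gives $c_0\le\theta_a\lesssim c_*$. This is impossible when $c_*$ is small. So steps $a,\dots,b-2$ are all short.

By (R2) and (R3), the last two steps have length $\lesssim\bar K\kappa^3$ and $\lesssim\bar K^2\kappa^3$, respectively. Moreover, all indices of $\{a,\dots,b\}$ other than $a+1$ and $b$ are regular.

Since $a$ itself is regular, Case II comprises $\lesssim\bar K$ indices altogether. Their total length is $\lesssim\bar K^3\kappa^3\le1$. □

### 3.4 The main results

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and let $\nu_p$ be given by (3). There is a constant $C$, independent of $n$ and of the restarts, such that every run of Algorithm 1 satisfies*

$$N(\varepsilon)\le C\big(\varepsilon^{-1/p}+\Delta\,\varepsilon^{-\nu_p}\big),\qquad0<\varepsilon\le1 .$$

*In particular, $N(\varepsilon)=O(\varepsilon^{-2})$ if the assumption holds with $p=10$, which requires $m\ge11$.*

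*Proof* Insert Lemma 3.6 into Lemma 3.4. For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-block then satisfies

$$|I|\lesssim\varepsilon^{-1/p}+V(I)\varepsilon^{-\nu_p}.\tag{17}$$

This extends to $\varepsilon_0<\varepsilon\le1$, because an $\varepsilon$-block is then an $\varepsilon_0$-block. Now apply (17) to $I=\{0,\dots,N-1\}$ for any finite $N\le N(\varepsilon)$, and use (6). □

**Remark 2** For $m\ge2$, the case $p=1$ contains Theorem 3.1 of [10]. The constant $C$ is very large for the default parameters, so the theorem concerns the dependence on $\varepsilon$ and $n$. It counts iterations in exact arithmetic, not function evaluations.

**Theorem 3.2** *Suppose that Assumption 3.1 holds, that $\bar\eta_k\equiv0$, and that the PL inequality $\|g_k\|^2\ge2\mu(f_k-f_*)$ holds at all iterates for some $\mu>0$. Then*

$$f_k-f_*\le Ck^{-2p}\qquad(k\ge1),$$

*where $C$ may also depend on $\mu$ and $\Delta$, but not on $n$ or the restarts.*

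*Proof* The values $f_k$ decrease, so

$$I_j=\{k:2^{-j-1}\Delta<f_k-f_*\le2^{-j}\Delta\}$$

consists of consecutive indices. On $I_j$ we have $G_k\ge\varepsilon_j:=2^{-j/2}\min\{1,\sqrt{\mu\Delta}\}$. By (2), its cost is at most $(1+1/\delta)2^{-j}\Delta=O(\varepsilon_j^2)$.

Since $\nu_p-2\le1/p$, (17) shows that $I_j$ is finite, with $|I_j|=O(2^{j/(2p)})$. If $k\in I_j$, then $k\le|I_0|+\dots+|I_j|=O(2^{j/(2p)})$. Hence $f_k-f_*\le2^{-j}\Delta=O(k^{-2p})$. □

## 4 A worst-case example

Steepest descent converges linearly under the PL inequality [14]. The following example shows that Algorithm 1 without restarts need not do so, and that the exponent in Theorem 3.2 is sharp.

**Theorem 4.1** *Let $p,m\ge1$ and $\xi>p$, and fix the other parameters of Algorithm 1. There exist a coercive $f\in C^{p+1}(\mathbb R^{m+2})$ with $\min f=f(0)=0$ and a run of Algorithm 1, without restarts and with $\bar\eta_k\equiv0$, such that*

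$$x_k\to0,\qquad k^{2\xi}f_k\to\tfrac12 .$$

*The PL inequality holds, with some $\mu>0$, near $0$ and at all iterates.*

*Proof* We prescribe the gradients and directions first, and then interpolate.

**I. Gradients and directions.** Choose $\varsigma\in(0,1)$ with $\sqrt{1-\varsigma^2}>\tilde\eta_0$. Let $G_k=(k+k_0)^{-\xi}$, with $k_0$ so large that $G_{k+1}/G_k\ge1-\varsigma/2$. Take any $g_0$ of norm $G_0$, and $d_0=-g_0$.

Given $g_k$ and $d_k$ with $g_k^Td_k=-G_k^2$, write

$$g_k=G_k(-\cos\vartheta_k\,u_k+\sin\vartheta_k\,z_k),$$

where $0\le\vartheta_k<\pi/2$ and $z_k\perp u_k$ is a unit vector. Choose a unit vector $e_k$ orthogonal to $z_k$ and to $\mathcal S_{k+1}$, and put

$$g_{k+1}=G_{k+1}\big(-\varsigma z_k+\sqrt{1-\varsigma^2}\,e_k\big).$$

Then $g_{k+1}^Td_k=0$, and Step 3 keeps the status "standard". Formulas (1) and (4) give

$$\beta_k=\frac{G_{k+1}^2+\varsigma G_{k+1}G_k\sin\vartheta_k}{G_k^2}>0 .$$

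This defines $d_{k+1}$, with $g_{k+1}^Td_{k+1}=-G_{k+1}^2$ and

$$\tan\vartheta_{k+1}=\frac{\beta_k\|d_k\|}{G_{k+1}}=\frac{G_{k+1}/G_k+\varsigma\sin\vartheta_k}{\cos\vartheta_k}\ge\max\Big\{\frac12,\Big(1+\frac\varsigma2\Big)\tan\vartheta_k\Big\}.$$

So $\cos\vartheta_k=O(\omega^k)$ with $\omega=(1+\varsigma/2)^{-1}$. Since $\|u_k-u_{k-1}\|\le2\cos\vartheta_k$, there is a unit vector $u$ with $\|u_k-u\|=O(\omega^k)$.

**II. The late iterates.** Fix $\rho$ with $1<\rho<\xi/p$, and a large integer $k_1$. For $k\ge k_1$, put $\ell_k=k^{-\rho}$ and $x_k=-\sum_{j\ge k}\ell_ju_j$. With $P=I-uu^T$, we have

$$Px_k=O(\omega^k),\qquad u^Tg_k=O(G_k\omega^k),\qquad G_k=o(\ell_k^p).$$

For large $k_1$, the balls with centers $x_k$ and radii $\ell_k/4$ are disjoint.

Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Define

$$U_k(x)=\chi\Big(\frac{4(x-x_k)}{\ell_k}\Big)\Big(P(g_k-x_k)+\frac{(u^Tg_k)\,u^T(x-x_k)}{\|Pg_k\|^2}Pg_k\Big),$$

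$$U=\sum_{k\ge k_1}U_k,\qquad Y(x)=Px+U(x),\qquad F=\tfrac12\|Y\|^2 .$$

The derivatives of order $j$ of $U_k$ are $O(G_k\ell_k^{-j})$. Those of $(Px)^TU_k+\frac12\|U_k\|^2$ are $O(G_k\ell_k^{1-j})$, which tends to zero for $j\le p+1$. As the supports are disjoint, $U\in C^1$ and $F\in C^{p+1}$.

For large $k_1$, the Jacobian of $U$ satisfies $\|U'\|\le1/2$. Since $PY=Y$, we have $\nabla F=Y+(U')^TY$. Thus $\|\nabla F\|^2\ge F/2$ everywhere.

Direct substitution gives $\nabla F(x_k)=g_k$ and $F(x_k)=\frac12G_k^2+O(\omega^k)$. In particular, $F(0)=0$. The difference $F(x_k)-F(x_{k+1})$ is of order $k^{-2\xi-1}$, whereas $q_k\ell_k=O(\omega^k)$. So (2) holds with $\bar\eta_k=0$ for all $k\ge k_1$, if $k_1$ is large.

**III. The early iterates.** For $k=k_1-1,\dots,0$, put $x_k=x_{k+1}-\ell_ku_k$, with $\ell_k$ so large that $\|x_k\|\ge1+\sup_{j>k}\|x_j\|$. Starting from $f_{k_1}=F(x_{k_1})$, put $f_k=f_{k+1}+q_k\ell_k>0$.

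Use a cutoff function to replace $F$ by $f_k+g_k^T(x-x_k)$ near each of these finitely many points. Take the neighborhoods so small that they are disjoint, avoid the other iterates, and keep the function nonnegative. Finally, add a smooth nonnegative function that vanishes on an open ball containing all iterates and equals $\|x\|^2$ far away.

The resulting $f$ has the prescribed values and gradients, so the stepsizes $\alpha_k=\ell_k/\|d_k\|$ give the required run. It equals $F$ near $0$. The PL inequality extends to the finitely many remaining iterates after $\mu$ is reduced, because their gradients are nonzero. □

## 5 Conclusions

For bounded level sets and $p\le m-1$ Lipschitz derivatives, we have strengthened the convergence theorem of Liu, Liu and Dai to an iteration bound that is independent of the dimension and of restarts. For $p=10$ and the default memory, the bound is $O(\varepsilon^{-2})$. Under the PL inequality and the standard Wolfe line search, the worst-case exponent for the function values without restarts is exactly $2p$. We have not proved lower bounds matching the exponents $\nu_p$, and the smallest $p$ for which $O(\varepsilon^{-2})$ holds remains open.
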